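\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\re}{\operatorname{Re}}

\title{Determinant maximization subject to a partition matroid constraint
via random orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

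\begin{abstract}
Let the elements of a partition matroid of rank $m$ carry vectors
$\bv_j\in\R^d$. Sun and Vondr\'ak showed that $\det(\sum_{j\in S}\bv_j\bv_j^T)$
can be maximized over independent sets $S$ to within $e^{O(d)}$ in randomized
polynomial time, and that for $m\le d$ the spanned volume can be maximized to
within $e^{O(m)}$. We give a short proof of both theorems, with one algorithm
and one analysis for all ranks and capacities.

The algorithm lists vectors in a random order and adds them up with random
phases and the fixed weights $1,1,\frac14,\frac19,\ldots$. In place of stable
distributions, the analysis uses the elementary inequality
$\E\log\max\{X_0,X_1,X_2/2,X_3/3,\ldots\}\ge\log\E X_0$ for i.i.d.\ positive
random variables.
\end{abstract}

\section{Introduction}

In determinant maximization, the input is a finite family of vectors
$\bv_j\in\R^d$, and the task is to find a feasible set $S$ for which
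$\det(\sum_{j\in S}\bv_j\bv_j^T)$ is large. If feasible sets have fewer than
$d$ elements, one uses the volume that they span. These objectives reward sets
that cover all directions, which explains their use in experimental design and
data summarization. This paper concerns partition matroid constraints: the
vectors come in groups, and each group has a quota.

A factor exponential in $d$ is unavoidable unless $\mathrm{P}=\mathrm{NP}$,
even when any $d$ vectors may be chosen \cite{DEFM15}, and Nikolov
\cite{Nik15} attained such a factor in that case. For partition matroids,
Nikolov and Singh \cite{NS16} estimated the optimal value to within an
exponential factor, using a saddle-point relaxation. For a decade, algorithms
that also return a set had weaker guarantees \cite{ESV17,MNST20,BLPST22}.

Sun and Vondr\'ak \cite{SV26} closed this gap for partition matroids, and Bansal
and Xu \cite{BX26} did so independently for rank at most $d$. General matroids
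followed. Bansal, Li, Singh and Xu \cite{BLSX26} gave a deterministic
$e^{O(d)}$-approximation, and Laddha \cite{Lad26} obtained the factor
$e^{2d+\epsilon}$ from the approximate counting algorithm of Chen and Liu
\cite{CL26}. Our purpose is to show that partition matroids admit a much
shorter argument. Section~\ref{sec:prior} compares the proofs.

\subsection{Our results}

We reprove the two main theorems of \cite{SV26}. Input vectors are rational,
and running time is measured in the bit length of the input.

\begin{theorem}\label{thm:det}
For a partition matroid of rank $m\ge d$, one can find in expected polynomial
time an independent set $S$ such that, for every independent set $S'$,
\[
 \det\Big(\sum_{j\in S}\bv_j\bv_j^T\Big)\ \ge\
 e^{-9d}\det\Big(\sum_{j\in S'}\bv_j\bv_j^T\Big).
\]
If all capacities equal $1$, the factor improves to $e^{-6d}$.
\end{theorem}

\begin{theorem}\label{thm:vol}
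For a partition matroid of rank $m\le d$, one can find in expected polynomial
time a basis whose vectors span a parallelepiped of $m$-dimensional volume at
least $e^{-3m}$ times the maximum over all bases.
\end{theorem}

The guarantees hold on every run. Imposing a time limit gives a polynomial-time
algorithm that succeeds with high probability. In \cite{SV26}, the factors for
$m>d$ are about $e^{-14d}$ in general and $e^{-9d}$ for unit capacities, and
the factor for $m\le d$ is the same as here.

\subsection{Our techniques}

We keep the outline of \cite{SV26}, which builds on \cite{ESV17}: solve a
relaxation, form random linear combinations of the input vectors, and replace
the combinations greedily by input vectors. The use of a fourth root and of
Markov's inequality in Section~\ref{sec:sampling} is also from \cite{SV26}.

What changes is the random combination and the inequality behind it
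(Lemma~\ref{lem:main}). That inequality has constant $1$, however many vectors
we select, and the absolute values of our coefficients always sum to less than
$\sqrt7$. Rescaling all vectors by a constant changes a $d\times d$ determinant
by only $e^{O(d)}$, so the case $m>d$ needs no separate treatment. We also add
the identity matrix inside the determinant. This covers the case $m<d$, and it
makes the logarithm of the objective bounded.

The outside tools we use are textbook ones, chiefly Jensen's formula for a
linear polynomial and the ellipsoid method. The form of Gurvits' inequality
that we need is proved in Appendix~\ref{sec:capacity}.

\subsection{AI usage statement}

The proofs and the text of this paper were produced by an AI system (Claude).
Ideas taken from earlier work are credited where they appear.

\section{Preliminaries}

\paragraph{Partition matroids.}
The ground set $E$ is divided into parts $J_i$ with integer capacities
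$1\le b_i\le|J_i|$. A set $S$ is independent if $|S\cap J_i|\le b_i$ for all
$i$, and it is a basis if equality holds throughout. The rank is
$m=\sum_ib_i$. We write $r=\min\{m,d\}\ge1$. We set $\rho=1$ if all
capacities are $1$ and $\rho=2$ otherwise, and we put $K=400\rho^4$.

\paragraph{The regularized objective.}
For $S\subseteq E$ and $\bu_1,\ldots,\bu_m\in\C^d$, let
\[
 F(S)=\det\Big(I+\sum_{j\in S}\bv_j\bv_j^T\Big),\qquad
 F(\bu_1,\ldots,\bu_m)=\det\Big(I+\sum_{s=1}^m\bu_s\bu_s^*\Big).
\]
We will maximize $F(S)$ to within a factor $K^r$. Both theorems then follow by
scaling the input (Section~\ref{sec:reduction}).

Two facts about determinants are used repeatedly. First,
$\det(M+\bu\bu^*)=(1+\bu^*M^{-1}\bu)\det M$ for $M\succ0$. So as a function of
any one argument, $F$ has the form
\begin{equation}\label{eq:phi}
 \phi(\bu)=a+\bu^*Q\bu,\qquad a>0,\quad Q\succeq0.
\end{equation}
Second, if $c\ge1$, $0\preceq A\preceq cB$ and $B$ has rank at most $r$, then
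comparing eigenvalues gives
\begin{equation}\label{eq:scale}
 \det(I+A)\le c^r\det(I+B).
\end{equation}

\paragraph{Geometric means.}
Logarithms are natural, and $\G X=\exp(\E\log X)$. A subscript on $\E$ or $\G$
names the variables being averaged. If $X_1,\ldots,X_n$ are bounded random
variables with values at least $1$, and $p$ is a probability vector, then
\begin{equation}\label{eq:super}
 \G\Big[\sum_jp_jX_j\Big]\ \ge\ \sum_jp_j\,\G X_j .
\end{equation}
Indeed, for $X=\sum_jp_jX_j$ we have
$\sum_jp_j\G[X_j/X]\le\sum_jp_j\E[X_j/X]=1$.

\section{High-level overview}

\subsection{Prior techniques}\label{sec:prior}

The saddle-point relaxation yields a distribution on solutions whose expected
value is at least $e^{-O(r)}$ times the optimum. That expectation may come from
an event of exponentially small probability, so repeated sampling does not
suffice. Three ways around this are known.

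\paragraph{Conditional expectations.}
One can fix the elements one at a time, provided the conditional expectations
can be estimated; see \cite{Lad26} and \cite[Remark~1.4]{BLSX26}. The
difficulty then lies in the approximate counting theorem of \cite{CL26}.

\paragraph{Iterative rounding.}
The algorithms of \cite{BX26,BLSX26} move the fractional solution gradually,
guided by a potential. Their proofs analyze the Hessian of the relaxation, find
good directions by counting dimensions, and discretize a continuous process.

\paragraph{Stable distributions.}
In \cite{SV26}, the vectors of each part are combined with $1/2$-stable
coefficients, which are then divided by the sum of their absolute values. This
normalization costs a constant per part, or $e^{O(m)}$ in all. To reach
$e^{O(d)}$, the proof expands over $d$-subsets of the parts, derives a leverage
score bound from minimax and KKT arguments, and recombines the subsets by the
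H\"older and Gibbs inequalities. A Gaussian projection handles $m<d$, and a
further randomized reduction handles general capacities. None of these steps is
needed below.

\subsection{Intuition behind the new approach}

Draw vectors repeatedly from a distribution, and add them up with weight about
$1/k^2$ on the $k$-th draw. If the useful vectors have total probability
$\delta$, one of them appears after about $1/\delta$ draws and gets weight
about $\delta^2$. Random phases keep the other terms from cancelling it. The
objective is quadratic in each vector, so we lose a factor of about $\delta^4$.
Thus a small \emph{probability} turns into a polynomially related loss in
\emph{value}, and a loss of $e^{O(r)}$ in value is affordable.

This sum is a relative of the series representation of $1/2$-stable laws
\cite{LWZ81}, with the Poisson arrival times replaced by integers as in
\cite{Pis83}. For us, the advantage of fixed weights is that no random
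normalization is required.

\section{Algorithm and analysis}

\paragraph{The relaxation.}
Let $P=\{\bx\in[0,1]^E:\sum_{j\in J_i}x_j=b_i\text{ for all }i\}$, and define
\[
 R(\bx,\bz)=e^{\bx\cdot\bz}
   \det\Big(I+\sum_{j\in E}x_je^{-z_j}\bv_j\bv_j^T\Big),\qquad
 R(\bx)=\inf_{\bz\ge0}R(\bx,\bz),\qquad
 \cR=\max_{\bx\in P}R(\bx).
\]
This is a variant of the programs in \cite{NS16,MNST20}; a penalty of the form
$\bx\cdot\bz$ also appears in \cite{BLSX26}. By \eqref{eq:phi}, multiplying one
rank-one term by $e^{-z_j}\le1$ multiplies the determinant by at least
$e^{-z_j}$. Hence $R(\mathbf 1_S)\ge F(S)$ for every basis $S$. As $F$ is
monotone, $F(S)\le\cR$ for every independent set $S$. Convex programming
(Appendix~\ref{sec:implementation}) gives in polynomial time a rational point
$\bx\in P$ and a rational number $U$ with
\begin{equation}\label{eq:U}
 \cR\le U\le1.01\,R(\bx).
\end{equation}

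\paragraph{Slots.}
We cut $\bx$ into unit pieces in the manner of Shmoys and Tardos \cite{ST93}.
Place intervals of lengths $x_j$ end to end on $[0,m]$, one part after another.
For $s=1,\ldots,m$, let $p_{sj}$ be the length of the overlap of $j$'s interval
with $[s-1,s]$. Then $\sum_jp_{sj}=1$ and $\sum_sp_{sj}=x_j$. We call
$E_s=\{j:p_{sj}>0\}$ a \emph{slot}.

Each slot lies within one part, and $J_i$ has $b_i$ slots. So choosing an
element from every slot gives an independent set. Since $x_j\le1$, no element
is chosen more than $\rho$ times.

\begin{algorithm}[H]
\caption{Rounding by random orderings}\label{alg}
\begin{algorithmic}[1]
\Require Vectors $\bv_j$, distributions $p_1,\ldots,p_m$, and the bound $U$.
\Repeat
 \For{$s=1,\ldots,m$, independently}
  \State List $E_s$ as $j_0,j_1,\ldots$ by sampling from $p_s$ without
         replacement.
  \State Draw $\omega_0,\omega_1,\ldots$ independently and uniformly from the
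         unit circle in $\C$.
  \State $\bw_s\gets\omega_0\bv_{j_0}+\sum_{k\ge1}\omega_k\bv_{j_k}/k^2$.
 \EndFor
 \For{$s=1,\ldots,m$}
  \State Pick $j(s)\in E_s$ maximizing
   $F(\sqrt7\,\bv_{j(1)},\ldots,\sqrt7\,\bv_{j(s)},\bw_{s+1},\ldots,\bw_m)$.
 \EndFor
 \State $S\gets\{j(1),\ldots,j(m)\}$.
\Until{$F(S)\ge K^{-r}U$.}
\State \Return $S$.
\end{algorithmic}
\end{algorithm}

By \eqref{eq:U}, the returned set maximizes $F$ to within $K^r$. To bound the
number of rounds, we first account for the greedy step. Write
$\bw=(\bw_1,\ldots,\bw_m)$.

\begin{lemma}\label{lem:greedy}
In every round, $F(S)\ge(7\rho)^{-r}F(\bw)$.
\end{lemma}

\begin{proof}
The weights $1,1,\frac14,\ldots$ in $\bw_s$ have sum $c\le1+\pi^2/6<\sqrt7$,
and $\bw_s$ is a convex combination of the vectors $c\,\omega_k\bv_{j_k}$. Any
$\phi$ as in \eqref{eq:phi} is convex, so
$\phi(\bw_s)\le\max_k\phi(c\,\omega_k\bv_{j_k})
\le\max_{j\in E_s}\phi(\sqrt7\,\bv_j)$.
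Hence no greedy replacement decreases $F$, and \eqref{eq:scale} gives
\[
 F(\bw)\le\det\Big(I+7\sum_s\bv_{j(s)}\bv_{j(s)}^T\Big)\le(7\rho)^rF(S).
 \qedhere
\]
\end{proof}

\subsection{Analysis of the sampling procedure}\label{sec:sampling}

\begin{theorem}\label{thm:round}
Each round of Algorithm~\ref{alg} passes the final test with probability at
least a positive absolute constant.
\end{theorem}

We compare $\bw$ with plain randomized rounding. Let
$\bu=(\bu_1,\ldots,\bu_m)$ consist of independent vectors, with $\bu_s=\bv_j$
for $j$ drawn from $p_s$. We need two lemmas, proved in the next two
subsections.

\begin{lemma}[Random ordering inequality]\label{lem:main}
$\G F(\bw)\ge\big(\E[F(\bu)^{1/4}]\big)^4$.
\end{lemma}

\begin{lemma}[Integrality gap]\label{lem:gap}
$\E F(\bu)\ge e^{-r}R(\bx)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
The elements drawn for $\bu$ form an independent set, and each is drawn at most
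$\rho$ times. So $F(\bu)\le\rho^rU$ by \eqref{eq:scale}, and therefore
$F(\bu)^{1/4}\ge F(\bu)/(\rho^rU)^{3/4}$. The three lemmas and \eqref{eq:U}
now give
\[
 \G F(S)\ \ge\ \frac{\G F(\bw)}{(7\rho)^r}
 \ \ge\ \frac{(\E F(\bu))^4}{(7\rho)^r(\rho^rU)^3}
 \ \ge\ \frac{U}{1.01^4\,(7e^4\rho^4)^r}
 \ \ge\ \frac{U}{(398\rho^4)^r}.
\]
Thus the nonnegative variable $\log(U/F(S))$ has mean at most
$r\log(398\rho^4)$. By Markov's inequality, the round fails with probability at
most $\log(398\rho^4)/\log(400\rho^4)<1$.
\end{proof}

\subsection{The random ordering inequality}

The core of Lemma~\ref{lem:main} is a statement about numbers. Up to an
additive constant, it follows from the rejection sampling bound of Harsha,
Jain, McAllester and Radhakrishnan \cite{HJMR10}. We will apply it $m$ times,
so we cannot afford such a constant.

\begin{lemma}\label{lem:max}
Let $X$ take finitely many positive values, let $X_0,X_1,\ldots$ be independent
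copies of $X$, and let $Y=\max\{X_0,X_1,X_2/2,X_3/3,\ldots\}$. Then
$\E\log Y\ge\log\E X$.
\end{lemma}

\begin{proof}
Let $h(t)=\E\max\{X,t\}$. This function is continuous and piecewise linear,
with $h'(t)=\Pp(X<t)$ away from its breakpoints. For all other $t>0$,
\[
 \Pp(Y<t)\le h'(t)\prod_{k\ge1}\big(1-\Pp(X\ge kt)\big)
 \le h'(t)\,e^{-\E\lfloor X/t\rfloor}
 \le\frac{h'(t)}{1+\E\lfloor X/t\rfloor}
 \le\frac{t\,h'(t)}{h(t)},
\]
where the last step uses $1+\lfloor y\rfloor\ge\max\{y,1\}$ for $y\ge0$. Let
$b$ be the largest value of $X$. Then $Y\le b$, $h(b)=b$ and $h(0)=\E X$, so
\[
 \log b-\E\log Y=\int_0^b\Pp(Y<t)\,\frac{dt}{t}
 \le\int_0^b\frac{h'(t)}{h(t)}\,dt=\log b-\log\E X.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
In the first two steps, $\phi$ is any fixed function of the form
\eqref{eq:phi}.

\medskip\noindent\emph{One phase.}
Let $\by,\by'\in\C^d$, and let $\omega$ be uniform on the unit circle. We have
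$\phi(\omega\by+\by')=\phi(\by+\bar\omega\by')$. The Cauchy--Schwarz inequality
for the vectors $(\sqrt a,Q^{1/2}\by)$ and
$(\sqrt a,Q^{1/2}(\by+\bar\omega\by'))$ therefore gives
\[
 \phi(\by)\,\phi(\omega\by+\by')\ge|\phi(\by)+\bar\omega\,\by^*Q\by'|^2 .
\]
Jensen's formula states that
$\G_\omega|\alpha+\bar\omega\beta|=\max\{|\alpha|,|\beta|\}$ for complex
$\alpha\ne0$ and $\beta$. Hence
\begin{equation}\label{eq:phase}
 \G_\omega\,\phi(\omega\by+\by')\ge\phi(\by).
\end{equation}

\medskip\noindent\emph{One slot.}
Fix a slot $s$ and its list $j_0,j_1,\ldots$, and write $\bar k=\max\{k,1\}$.
Apply \eqref{eq:phase} to $\omega_k$ with $\by=\bv_{j_k}/\bar k^2$, and then
take the geometric mean over the other phases. This works for every $k$, and
$\phi(\by)\ge\phi(\bv_{j_k})/\bar k^4$, so
\[
 \G_{\omega_0,\omega_1,\ldots}\big[\phi(\bw_s)^{1/4}\big]
 \ \ge\ \max_k\ \phi(\bv_{j_k})^{1/4}/\bar k .
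\]
The list can be generated by drawing an infinite i.i.d.\ sequence from $p_s$
and deleting repetitions. Deletions only move elements toward the front. So the
maximum above is at least the corresponding maximum over the i.i.d.\ sequence,
which is the variable $Y$ of Lemma~\ref{lem:max} for $X=\phi(\bu_s)^{1/4}$.
Taking the geometric mean over the sequence, we get
\begin{equation}\label{eq:slot}
 \G\big[\phi(\bw_s)^{1/4}\big]\ge\E\big[\phi(\bu_s)^{1/4}\big].
\end{equation}

\medskip\noindent\emph{All slots.}
We exchange one slot at a time, as in the inductions of \cite{SV26,HJ12}. Take
$\bu$ independent of $\bw$, and let
$f_s=F(\bu_1,\ldots,\bu_s,\bw_{s+1},\ldots,\bw_m)^{1/4}$. Fix
$\bu_1,\ldots,\bu_{s-1}$ and write $\bw'=(\bw_{s+1},\ldots,\bw_m)$. By
\eqref{eq:slot} and then \eqref{eq:super},
\[
 \G_{\bw'}\G_{\bw_s}f_{s-1}\ \ge\ \G_{\bw'}\E_{\bu_s}f_s
 \ \ge\ \E_{\bu_s}\G_{\bw'}f_s .
\]
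Averaging over $\bu_1,\ldots,\bu_{s-1}$ shows that $\E_{\bu}\G_{\bw}f_s$ is
nonincreasing in $s$. It equals $(\G F(\bw))^{1/4}$ at $s=0$ and
$\E[F(\bu)^{1/4}]$ at $s=m$.
\end{proof}

\subsection{The integrality gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $A_s=\E[\bu_s\bu_s^T]=\sum_jp_{sj}\bv_j\bv_j^T$. Given $\bt\in(0,1]^m$, put
$z_j=-\sum_s(p_{sj}/x_j)\log t_s\ge0$, with $z_j=0$ if $x_j=0$. Then
$e^{\bx\cdot\bz}=1/(t_1\cdots t_m)$, and $x_je^{-z_j}\le\sum_sp_{sj}t_s$ by the
AM--GM inequality. This proves the first inequality in
\[
 R(\bx)\ \le\ \inf_{\bt\in(0,1]^m}\frac{\det(I+\sum_st_sA_s)}{t_1\cdots t_m}
 \ \le\ \E\det\Big(I+e\sum_s\bu_s\bu_s^T\Big)\ \le\ e^r\,\E F(\bu).
\]
The second is the capacity inequality (Proposition~\ref{prop:capacity}), and
the third is \eqref{eq:scale}.
\end{proof}

\section{Reduction to the regularized objective}\label{sec:reduction}

\begin{proof}[Proof of Theorems~\ref{thm:det} and~\ref{thm:vol}]
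Multiply all vectors by a common denominator to make them integral. Let
$\sigma_k(S)$ be the sum of the $k\times k$ principal minors of
$\sum_{j\in S}\bv_j\bv_j^T$, a nonnegative integer. If $m\ge d$, then
$\sigma_r(S)$ is the determinant. If $m\le d$, it is the squared volume when
$S$ is a basis, and $0$ for smaller sets. Let $\sigma^*$ be its maximum over
independent sets.

Run Algorithm~\ref{alg} on the vectors $N\bv_j$, where the integer
$N=200K^rF(E)$ has polynomial bit length. By Theorem~\ref{thm:round}, the
expected number of rounds is constant. On independent sets, the scaled
objective is $F_N(S)=\sum_{k=0}^rN^{2k}\sigma_k(S)$. Since
$\sum_k\sigma_k(S)=F(S)\le F(E)$,
\[
 \sigma_r(S)\le N^{-2r}F_N(S)\le\sigma_r(S)+K^{-r}/200 .
\]
The output therefore has $\sigma_r(S)\ge K^{-r}(\sigma^*-1/200)$. If
$\sigma_r(S)=0$, then $\sigma^*=0$ and we return any basis. Otherwise
$\sigma^*\ge1$, and so $\sigma_r(S)\ge0.995\,K^{-r}\sigma^*$. This is at least
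$e^{-6r}\sigma^*$ for $K=400$, and at least $e^{-9r}\sigma^*$ for $K=6400$.

This proves Theorem~\ref{thm:det}, and Theorem~\ref{thm:vol} with factor
$e^{-9m/2}$. To get $e^{-3m}$, first replace each $J_i$ by $b_i$ copies of
capacity $1$, as in \cite{SV26,BX26}, so that $K=400$. A selection containing
two copies of an element has volume zero, so the solutions of positive volume
are unchanged.
\end{proof}

\appendix

\section{The capacity inequality}\label{sec:capacity}

The following is an inhomogeneous version of the inequalities in
\cite{Gur08,AGSS17}. The proof is Gurvits' induction, with expectations
expressed through derivatives as in \cite{MSS15}.

\begin{proposition}\label{prop:capacity}
Let $\bu_1,\ldots,\bu_m$ be independent, finitely supported random vectors in
$\R^d$, and let $A_s=\E[\bu_s\bu_s^T]$. Then
\[
 \E\det\Big(I+e\sum_s\bu_s\bu_s^T\Big)\ \ge\
 \inf_{\bt\in(0,1]^m}\frac{\det(I+\sum_st_sA_s)}{t_1\cdots t_m}.
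\]
\end{proposition}

\begin{proof}
For $0\le k\le m$, define the polynomial
\[
 g_k(t_{k+1},\ldots,t_m)
 =\E\det\Big(I+e\sum_{s\le k}\bu_s\bu_s^T+\sum_{s>k}t_sA_s\Big).
\]
For $k\ge1$ and fixed $t_{k+1},\ldots,t_m$, let
$q(t)=g_{k-1}(t,t_{k+1},\ldots,t_m)$. Every fixed $d\times d$ matrix $M$
satisfies
\[
 \E\det(M+e\,\bu_k\bu_k^T)
 =\det M+e\operatorname{tr}(\operatorname{adj}(M)A_k),
\]
and this trace is the derivative of $\det(M+tA_k)$ at $t=0$. Hence
$g_k=q(0)+e\,q'(0)$. If $q(0)\ne0$, there are thus nonzero complex numbers
$\lambda_l$ (possibly none) with
\begin{equation}\label{eq:factor}
 q(t)=q(0)\prod_l(1+\lambda_lt),\qquad
 g_k=q(0)(1+e\lambda),\qquad\text{where }\lambda=\sum_l\lambda_l .
\end{equation}

\noindent\emph{Location of the zeros.}
Fix $\zeta\in\C$ with $\re\zeta>0$, and let $H=\{t\in\C:\re(\zeta t)\ge0\}$.
We show by induction that $g_k\ne0$ when all its arguments lie in $H$. For
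$k=0$, the matrix $\zeta(I+\sum_st_sA_s)$ has positive definite Hermitian part,
so it is nonsingular. For $k\ge1$ and $t_{k+1},\ldots,t_m\in H$, the inductive
hypothesis says that $q$ has no zero in $H$. So $q(0)\ne0$, and
$-1/\lambda_l\notin H$, which means $\re(\lambda_l/\zeta)>0$. Then
$\re((1+e\lambda)/\zeta)>0$, and $g_k\ne0$ by \eqref{eq:factor}.

\medskip\noindent\emph{Removing one variable.}
Now let $t_{k+1},\ldots,t_m\in(0,1]$, so that $q(0)>0$. These numbers lie in
$H$ for every choice of $\zeta$. Hence $\re(\lambda_l/\zeta)>0$ whenever
$\re\zeta>0$, which forces $\lambda_l$ to be real and positive. At
$t=1/\max\{1,\lambda\}\in(0,1]$ we obtain
\[
 q(t)/t\ \le\ q(0)\,e^{\lambda t}/t\ \le\ q(0)(1+e\lambda)\ =\ g_k,
\]
because $e^{\lambda t}/t$ equals $e\lambda$ if $\lambda\ge1$, and equals
$e^\lambda\le1+e\lambda$ if $0\le\lambda\le1$. So the infimum of
$g_k/(t_{k+1}\cdots t_m)$ over $(0,1]^{m-k}$ is nondecreasing in $k$. Comparing
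$k=m$ with $k=0$ proves the proposition.
\end{proof}

\section{Implementation}\label{sec:implementation}

\paragraph{Solving the relaxation.}
We use the ellipsoid method in the following standard form
\cite[Chapter~4]{GLS88}. Suppose that a convex function on an explicitly given
rational polytope is $\Lambda$-Lipschitz and can be evaluated to any number of
bits in polynomial time. Then a rational minimizer up to additive error
$\delta$ can be found in time polynomial in the input length and
$\log(\Lambda/\delta)$.

The function $\log R(\bx,\bz)$ is concave in $\bx$, since $\log\det$ is
concave. It is convex in $\bz$, since Cauchy--Binet writes $R(\bx,\bz)$ as a
nonnegative combination of exponentials of linear forms in $\bz$. Let
$M\succeq I$ be the matrix in the definition of $R(\bx,\bz)$. Then
\[
 \partial_{z_j}\log R=x_j(1-\ell_j),\qquad
 \partial_{x_j}\log R=z_j+\ell_j,\qquad
 0\le\ell_j:=e^{-z_j}\bv_j^TM^{-1}\bv_j\le e^{-z_j}\|\bv_j\|^2 .
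\]
Let $L$ be the least positive integer with $e^L\ge\max_j\|\bv_j\|^2$. Then $R$
is nondecreasing in $z_j$ for $z_j\ge L$, so we may restrict $\bz$ to
$[0,L]^E$. There, all the derivatives above are at most $L+e^L$ in absolute
value. One use of the ellipsoid method evaluates the concave Lipschitz function
$\log R(\bx)$, and a second maximizes it over $P$. This gives \eqref{eq:U}.

\paragraph{Precision.}
The lists in Algorithm~\ref{alg} have rational probabilities and can be sampled
exactly in expected polynomial time. Replace each phase by an approximation
within $\delta$ that has rational coordinates and modulus at most $1$. The
remaining computations are then exact, since $\sqrt7$ enters only through its
square, and Lemma~\ref{lem:greedy} still holds.

For $M\succeq I$, the map $\bu\mapsto\log(1+\|M^{-1/2}\bu\|^2)$ is
$1$-Lipschitz. So $\log F$ is $1$-Lipschitz in each argument, and
$\log F(\bw)$ changes by at most $3m\delta\max_j\|\bv_j\|$. With polynomially
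many bits this is below $10^{-3}$, and the proof of Theorem~\ref{thm:round}
goes through with $399$ in place of $398$.

\end{document}
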